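# Asymptotically Exact Limits of Moment-Based Bounds on Compressive Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kabán's bound on the bias of compressive least squares regression is computed from the joint moments of degree at most four of the projection matrix. We determine the best bound that can be deduced from the moments of degree at most $t$, for every fixed $t$. Let $\Sigma$ be the input covariance, $w$ the regression vector and $k$ the projection dimension. Among projections that have the Gaussian moments up to degree $t$, the largest expected bias is $\tau w^T\Sigma(\Sigma+\tau I)^{-1}w$, where $\tau$ is the $\lfloor t/4\rfloor$-th iterate, started at infinity, of the map $\tau\mapsto k^{-1}\tau\,\mathrm{Tr}\,\Sigma(\Sigma+\tau I)^{-1}$. This holds up to an additive error $o(1)\|\Sigma\|\|w\|^2$ as $k\to\infty$, uniformly over all problems. The first iterate is the coefficient $\mathrm{Tr}(\Sigma)/k$ in Kabán's bound, and the limit of the iteration gives the known formula for independent entries. The same worst case holds for $t$-wise independent sign matrices, if the problem may be embedded isometrically in a polynomially larger dimension.

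## 1 Introduction

Compressive least squares fits a linear model to a random projection of the inputs. Kabán [12] showed that its bias can be bounded without any distance preservation property of the projection. A single matrix expectation suffices, and it involves only moments of degree four. Later analyses, which make full use of independent subgaussian entries, found that the bias is often far smaller than this bound.

How much of the gap could a better calculation with the same moments remove? And what would eight or twelve moments give? The questions also have a computational side, because projections with limited independence can be stored as a short seed, and they are analysed through their low-degree moments.

We answer both questions for any fixed number of moments and large projection dimension. The bias under independent entries is described by a fixed point equation. We show that each group of four moments is worth exactly one step of the iteration that solves this equation. The main work is the lower bound. It constructs projections whose low-degree moments are exactly Gaussian, but whose bias is, with high probability, as large as these moments allow in expectation.

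### 1.1 Preliminaries

We use the fixed design setting of [12]. The inputs are the columns of $X\in\mathbb R^{d\times N}$, the targets are $X^Tw$ plus independent noise of variance $\gamma$, and $\Sigma=XX^T/N$. Given a $k\times d$ matrix $R$, least squares on the inputs $RX$ has expected excess risk $\gamma\,\mathrm{rank}(RX)/N+B(R)$. The bias is

$$B(R)=\min_{u\in\mathbb R^k}\|w-R^Tu\|_\Sigma^2,\qquad \|v\|_\Sigma^2=v^T\Sigma v. \tag{1}$$

No linear predictor on the compressed inputs has excess risk below $B(R)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 1** *The bias is nondecreasing in $\Sigma$ in the semidefinite order, and $\sqrt{B(R)}$ is a seminorm of $w$ bounded by $\|w\|_\Sigma$. Moreover,*

$$B(R)=\max\{2w^Tz-z^T\Sigma^+z:\ z\in\mathrm{range}(\Sigma),\ Rz=0\}. \tag{2}$$

The first two claims follow from (1). For (2), put $e=w-R^Tu$. The objective equals $2e^Tz-z^T\Sigma^+z\le\|e\|^2_\Sigma$. For the optimal $u$, the vector $z=\Sigma e$ is feasible and gives equality.

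Let $G$ have i.i.d. $\mathcal N(0,1/k)$ entries. We use the following terms.

- $R$ is **$t$-Gaussian** if $\mathrm Ef(R)=\mathrm Ef(G)$ for every polynomial $f$ of degree at most $t$ in the entries. This property survives orthogonal changes of basis.
- $R$ is **$t$-wise independent** if any $t$ entries are independent, and all entries have one law with mean zero, variance $1/k$ and finite excess kurtosis $\kappa$. A **sign matrix** has entries $\pm1/\sqrt k$.
- An **isometric copy** of the problem is $(UX,Uw)$ with $U^TU=I_d$. It has the same targets and inner products. The bias of a projection $S$ on the copy is $B(SU)$.

### 1.2 Prior work and motivation

Maillard and Munos [13] analysed the method through the Johnson-Lindenstrauss lemma. Kabán [12] removed a factor $\log N$ from their bound by taking $u=Rw$ in (1) and computing the expectation. Her theorem is stated for i.i.d. entries, but for every 4-Gaussian $R$ the same calculation gives

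$$\mathrm EB(R)\le\frac{\mathrm{Tr}(\Sigma)\|w\|^2+w^T\Sigma w}{k}. \tag{3}$$

Thanei, Heinze and Meinshausen [18] improved this by optimising over $u=Rv$ with $v$ deterministic.

Slawski [17] pointed out that both bounds remain positive when $\mathrm{rank}(\Sigma)\le k$, although a Gaussian projection then has no bias. He proved bounds in terms of the tail of the spectrum. Dereziński, Liang, Liao and Mahoney [7] obtained a precise expression. For i.i.d. subgaussian entries, with $\mathrm{Tr}(\Sigma)/(k\|\Sigma\|)$ fixed and larger than one, their theorem gives

$$\mathrm EB(R)=(1+o(1))\,\tau w^T\Sigma(\Sigma+\tau I)^{-1}w,\qquad \mathrm{Tr}\,\Sigma(\Sigma+\tau I)^{-1}=k. \tag{4}$$

Bach [2] gives related asymptotics. Epperly and Webber [8] recently proved sharp lower bounds for sketching, in which the best projection faces its worst problem. Our question fixes the problem and asks for the worst projection consistent with given moments.

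Sketches with limited independence go back to [1], and were used for regression and low-rank approximation in [5]. We know of no earlier result that locates their bias between (3) and (4) with matching bounds.

Three earlier ideas guide our approach. The link between extremal $t$-wise independent laws and moment problems is developed in [3]. Altering a matrix outside a Krylov space is the classical route to lower bounds for first-order methods [15]. A correspondence between low-degree polynomials and message passing recursions is established, for rank-one matrix estimation, in [14].

## 2 Main Result

Write $a:b=ab/(a+b)$, with $a:\infty=a$ and $0:0=0$. Let $\lambda_j$ be the eigenvalues of $\Sigma$, and $w_j$ the coordinates of $w$ in an eigenbasis. Define

$$F(\tau)=\frac1k\sum_j(\lambda_j:\tau),\qquad \tau_0=\infty,\qquad \tau_{s+1}=F(\tau_s),\qquad b_s=\sum_jw_j^2\,(\lambda_j:\tau_s). \tag{5}$$

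Both $B(R)$ and $b_s$ scale linearly with $\Sigma$ and quadratically with $w$, so we may normalise.

**Theorem 1** ***(Worst-case bias given $t$ moments)*** *Fix $t\ge1$ and put $q=\lfloor t/4\rfloor$. For each $\epsilon\in(0,1)$ there is $k_0=k_0(t,\epsilon)$ such that the following hold for every $d$ and all $\Sigma,w$ with $\|\Sigma\|=\|w\|=1$.*

*(i) If $k\ge k_0$, there is a $t$-Gaussian $k\times d$ matrix $R$ such that*

$$B(R)\ge b_q-\epsilon\quad\text{with probability at least }1-\epsilon. \tag{6}$$

*(ii) If $k\ge k_0$, there is also a $t$-wise independent sign matrix with $k$ rows that satisfies (6) on an isometric copy of the problem. The copy has dimension at most $(kd)^{C_t}$, where $C_t$ depends only on $t$.*

*(iii) Conversely, if $k\ge q$, every $t$-Gaussian or $t$-wise independent $R$ satisfies*

$$\mathrm EB(R)\le\min\{\,b_q+C/\sqrt k,\ \ Cb_q\,\},$$

*where $C$ depends only on $t$ and $\kappa$, with $\kappa=0$ in the $t$-Gaussian case.*

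Thus the supremum of $\mathrm EB(R)$ over $t$-Gaussian matrices is $b_q+o(1)$, uniformly over problems. With fewer than four moments this is $b_0=w^T\Sigma w$, the bias of the zero predictor. With four moments we have $\tau_1=\mathrm{Tr}(\Sigma)/k$. Then $b_1$ is close to the leading term of (3) whenever $w$ lies on eigenvalues much larger than $\tau_1$. The fifth, sixth and seventh moments bring no improvement at this precision. As $q$ grows, $\tau_q$ decreases to the solution of the equation in (4), or to zero if $\mathrm{rank}(\Sigma)\le k$.

The laws in (i) and (ii) depend on the problem. They limit what can be deduced from moments or from limited independence, and are consistent with the better behaviour of i.i.d. entries. Since the error in (6) is additive, the lower bound is informative when the effective rank $\mathrm{Tr}(\Sigma)/\|\Sigma\|$ is at least of order $k$. Section 4.2 gives a four-moment lower bound without this restriction.

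## 3 Proof of Theorem 1

If $q=0$, part (iii) follows by taking $u=0$. For part (i), take $R=G/\sqrt\epsilon$ with probability $\epsilon$, and $R=0$ otherwise. We therefore assume $q\ge1$ in proving (iii) and (i), and treat (ii) last.

The map $F$ is nondecreasing and concave, so the $\tau_s$ are nonincreasing. If all eigenvalues are at most one, then $F(\tau)\ge\tau_1\tau/(1+\tau)$, and induction gives

$$\tau_s\ge\tau_1-1. \tag{7}$$

For $s\ge1$, concavity and $F(\tau_s)\le\tau_s$ give $F((\tau_s-x)_+)\ge\tau_{s+1}-x$ for all $x\ge0$. Hence, if $\tilde F$ is nonnegative and nondecreasing, and $\tilde\tau_s$ are its iterates from $\infty$, then

$$\tilde F\ge F-\eta\ \text{ on }[0,\infty]\quad\Longrightarrow\quad\tilde\tau_s\ge\tau_s-s\eta. \tag{8}$$

**Part (iii).** Put $H_0=0$ and $H_s=\Sigma(\Sigma+\tau_sI)^{-1}$ for $s\ge1$. Put also

$$M_s=\Sigma(I-H_s)^2,\qquad h_s=\mathrm{Tr}(H_s^2)/k,\qquad \mu_s=\mathrm{Tr}(M_s)/k.$$

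For $s\ge1$ we have $\Sigma(I-H_s)=M_s+\tau_sH_s^2$. Hence $\tau_{s+1}=\mu_s+h_s\tau_s$ and $b_q=w^TM_qw+\tau_q\|H_qw\|^2$. Unrolling down to $\tau_1=\mu_0$ gives

$$b_q=w^TM_qw+\sum_{s=1}^q\beta_s,\qquad \beta_s=\|H_qw\|^2\,h_{q-1}\cdots h_{q-s+1}\,\mu_{q-s}. \tag{9}$$

We also record the following bounds, the last of which uses (7):

$$\mathrm{Tr}H_s=k\tau_{s+1}/\tau_s\le k,\qquad \mathrm{Tr}M_s\le k\tau_1,\qquad \|H_qw\|\le1/\max(1,\tau_1). \tag{10}$$

Let $r_i^T$ be the rows of $R$, let $\Delta_i=I-kr_ir_i^T$, and let $(k)_s=k(k-1)\cdots(k-s+1)$. Define $v_0=w$ and

$$v_s=\frac1{(k)_s}\sum_{i_1,\dots,i_s\text{ distinct}}\Delta_{i_s}H_{q-s+1}\cdots\Delta_{i_1}H_qw,\qquad e=\sum_{s=0}^q(I-H_{q-s})v_s.$$

For every $v$, the vector $\Delta_iv-v$ lies in the row space of $R$. So does $v_s-H_{q-s+1}v_{s-1}$, and by telescoping so does $e-w$. Therefore $B(R)\le\|e\|_\Sigma^2$.

The right side is a polynomial of total degree at most $4q$, and of degree at most four in each entry. We may thus compute its expectation as if the entries were i.i.d. The $\Delta_i$ are then independent and centred, so terms with different index sets are orthogonal. For a permutation $\pi$ of $\{1,\dots,s\}$ put

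$$T_{s,\pi}=M_{q-s}^{1/2}\Delta_{\pi(s)}H_{q-s+1}\cdots\Delta_{\pi(1)}H_qw.$$

We obtain

$$\mathrm E\|e\|_\Sigma^2=w^TM_qw+\sum_{s=1}^q\frac1{(k)_s}\sum_\pi\mathrm E\langle T_{s,\mathrm{id}},T_{s,\pi}\rangle. \tag{11}$$

The entries of $\Delta_i$ on and above the diagonal are uncorrelated. Their variance is $1$ off the diagonal and $2+\kappa$ on it. For fixed $A$ and $v$ this gives the fourth moment identity that underlies (3):

$$\mathrm E\|A\Delta_iv\|^2=\|A\|_F^2\|v\|^2+\|Av\|^2+\kappa\sum_j(A^TA)_{jj}v_j^2\le(2+\kappa_+)\|A\|_F^2\|v\|^2.$$

Iterating yields $\mathrm E\|T_{s,\pi}\|^2\le(2+\kappa_+)^sk^s\beta_s$. With (9), (11) and Cauchy-Schwarz, this proves the bound $Cb_q$.

For the sharp constant, observe that (11) depends only on the covariance of the $\Delta_i$. We may replace $\Delta_i$ by $V_i+c\,\mathrm{diag}(V_i)$, where $c=\sqrt{1+\kappa/2}-1$ and the $V_i$ are independent symmetric Gaussian matrices with

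$$\mathrm E\,V_{ab}V_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}.$$

We have $\mathrm E\|A\,\mathrm{diag}(V_i)v\|^2\le2\|A\|^2\|v\|^2$. By (10), each term of $T_{s,\pi}$ with a diagonal factor has second moment $O(k^{s-1})$, and the remaining term has second moment $O(k^s)$. Dropping the diagonal factors therefore changes (11) by $O(k^{-1/2})$.

Now expand $\mathrm E\langle T_{s,\mathrm{id}},T_{s,\pi}\rangle$ using the covariance above. There are $2s-1$ deterministic matrices between consecutive $V$'s. Each of the $2^s$ terms distributes these among several traces and one quadratic form in $H_qw$. By (10), a term with $p$ traces is at most $k^p$.

Only $M_{q-s}$ can be alone in a trace, because every $H$ stands between two different $V$'s. Hence $p\le s$. Equality requires that the quadratic form contain none of these matrices, that $M_{q-s}$ be alone, and that the $H$'s be traced in pairs. The first condition forces the two outermost $V$'s to coincide, with their outer indices contracted together. This joins the two copies of $H_{q-1}$ at one end. Closing their trace forces the same contraction for the next two $V$'s, and so on.

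So exactly one term, with $\pi=\mathrm{id}$, has $p=s$, and its value is $k^s\beta_s$. By (9), the expression (11) equals $b_q+O(k^{-1/2})$.

**Part (i).** The construction is contained in the next lemma, which is proved in Subsection 3.1.

**Lemma 2** *Fix integers $n,q\ge1$ and $m\ge0$, a number $\sigma\ge0$, and numbers $\ell_a,\rho_a>0$ for $1\le a\le m$. Let $\tilde\tau_s$ be the iterates from $\infty$ of*

$$\tilde F(\tau)=\sigma+\sum_a\rho_a(\ell_a:\tau),$$

*and fix $0\le\tau<\tilde\tau_q$. For each $k$ there is a $(4q+3)$-Gaussian matrix $[R_0,R_1,\dots,R_m]$ with $k$ rows, where $R_0$ has $n$ columns and $R_a$ has $\lceil\rho_ak\rceil$ columns, such that*

$$\sigma I+\sum_{a=1}^m\ell_aR_aR_a^T\succeq\tau R_0R_0^T \tag{12}$$

*with probability tending to one as $k\to\infty$. Its Frobenius norm has the same law as that of $G$.*

We reduce all problems to finitely many instances of this lemma. Let $L$ be a large integer and $\delta=L^{-3}$. Call an eigenvalue *small* if it is below $\delta$. Delete the components of $w$ along small eigenvalues. By Lemma 1 this changes $B(R)$ by at most $2\sqrt\delta$, and it changes $b_q$ by at most $\delta$. We then make three changes that decrease $\Sigma$, and so cannot increase $B(R)$.

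1. Round the other eigenvalues down to multiples of $\delta^2$. This leaves $n\le\delta^{-2}$ distinct values, all at least $\delta$. In each of their eigenspaces choose a basis in which $w$ is supported on one coordinate, and call that coordinate a *root*.

2. Set non-root eigenvalues to zero, one at a time, until their sum is at most $Lk$. Let $F^*$ and $\tau_s^*$ be defined by (5) from the remaining non-root eigenvalues. If any were removed, then $\tau_q^*\ge L-2$ by (7). Otherwise $L\ge F^*\ge(1-\delta)F-n/k$, so $F^*\ge F-3\delta L$ for large $k$. In either case (8) gives $\tau_q^*\ge\min(\tau_q,L-2)-3q/L$.

3. For each remaining non-root value $\ell_a\ge\delta$, divide its multiplicity by $k$ and round down to a multiple $\rho_a$ of $\delta^3$. Keep only $\lceil\rho_ak\rceil$ copies, and omit the value if $\rho_a=0$.

Let $xk$ be the sum of the remaining small eigenvalues, so $x\le L$. Let $\sigma$ be $(\sqrt x-2\sqrt\delta)_+^2$ rounded down to a multiple of $\delta$. Then $\tilde F\ge F^*-4\sqrt{L\delta}-2\delta\ge F^*-6/L$, and by (8),

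$$\tilde\tau_q\ge\min(\tau_q,L-2)-9q/L. \tag{13}$$

Apply Lemma 2 with $\tau=(\tilde\tau_q-\delta)_+$, placing $R_0$ on the roots. If $n=0$ or $\tau=0$, then (12) is trivial and we use Gaussian columns. For fixed $L$ the parameters take finitely many values, so the convergence in the lemma is uniform over problems. Fill all other columns independently with Gaussian entries. The resulting $R$ is $t$-Gaussian.

Let $\Sigma_\circ$ and $G_\circ$ be the blocks of the remaining small eigenvalues. Gordon's inequality [9] gives, for a standard Gaussian vector $g$,

$$\mathrm E\min_{\|u\|=1}\|\Sigma_\circ^{1/2}G_\circ^Tu\|\ge k^{-1/2}\,\mathrm E\|\Sigma_\circ^{1/2}g\|-\|\Sigma_\circ\|^{1/2}\ge\sqrt x-\sqrt{\delta/k}-\sqrt\delta.$$

The minimum is a $\sqrt{\delta/k}$-Lipschitz function of standard Gaussian variables. Hence $G_\circ\Sigma_\circ G_\circ^T\succeq\sigma I$ with probability tending uniformly to one. On this event and (12), with $\Sigma_0$ denoting the root block,

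$$B(R)\ge\min_u\left\{\|w-R_0^Tu\|_{\Sigma_0}^2+\tau\|R_0^Tu\|^2\right\}\ge\sum_{\text{roots }j}w_j^2\,\big((\Sigma_0)_{jj}:\tau\big).$$

The function $\lambda:\tau$ is 1-Lipschitz in each argument, and $\lambda-(\lambda:\tau)\le1/\tau$ for $\lambda\le1$. By (13), the bias of the original problem is therefore at least $b_q-O(q/L)$. Taking $L$ large proves (i).

**Part (ii).** We use the following transfer lemma, proved in Subsection 3.2.

**Lemma 3** *Let $\|\Sigma\|=\|w\|=1$ and $\epsilon\in(0,1)$. Let $R$ be $t$-Gaussian with $\Lambda=\mathrm E(1+\|R\|_F)^{t+1}<\infty$. There are an isometry $U$ into dimension at most $(2kd\Lambda/\epsilon)^{C_t}$, and a $t$-wise independent sign matrix $S$ coupled with $R$, such that $B(SU)\ge B(R)-\epsilon$ with probability at least $1-\epsilon$.*

Apply (i) and Lemma 3, each with $\epsilon/2$. In our constructions, including that for $q=0$, the quantity $\Lambda$ is polynomial in $d/\epsilon$. Taking $k_0\ge2/\epsilon$ gives the stated dimension. ■

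### 3.1 Proof of Lemma 2

If $m=0$, then $\tau<\sigma$, and a Gaussian $R_0$ works because $\|R_0\|\to1$ in probability. So let $m\ge1$. Start from a Gaussian matrix $G=[G_0,\dots,G_m]$, and put $d_a=\lceil\rho_ak\rceil$ and $W_a=G_aG_a^T$. We will alter $G$ so that (12) holds while every low-degree orthogonal invariant keeps its value.

We use the asymptotic freeness of independent real Wishart matrices [6, 10]. It states that the normalised trace of each fixed word in the $W_a$ converges, in probability and in mean, to its value for free Marchenko-Pastur variables with rates $\rho_a$. The norms $\|W_a\|$ are bounded with probability tending to one. The orthonormal polynomials of the law with rate $\rho$ satisfy $p_0=1$ and

$$xp_0=\sqrt\rho\,p_1+\rho p_0,\qquad xp_j=\sqrt\rho\,p_{j+1}+(1+\rho)p_j+\sqrt\rho\,p_{j-1}\quad(j\ge1). \tag{14}$$

**Step 1: The Krylov space is indexed by a forest.** A *node* of depth $|\alpha|=j\ge0$ is a string $\alpha=(a_1\dots a_j;b)$, with $a_i\le m$ and $b\le n$. Its children $a\alpha$ are obtained by prefixing a letter.

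Define $u_\alpha$ from the product $W_{a_1}\cdots W_{a_j}G_0e_b$ by replacing each maximal run $W_a^i$ with $p_i(W_a)$, taken at rate $\rho_a$. By freeness, distinct alternating products of these centred polynomials are orthonormal in the limiting trace. Since $G_0$ is independent of the $W_a$, it follows that $u_\alpha^Tu_\beta\to\delta_{\alpha\beta}$ in probability.

Let $K$ and $K'$ be the spans of the $u_\alpha$ of depth at most $q-1$ and at most $q$, respectively. Equivalently, they are spanned by the words of these lengths applied to the columns of $G_0$. Let $P$ and $P'$ be the orthogonal projectors onto them. With probability tending to one, $\dim K'$ equals the number $\nu$ of nodes of depth at most $q$.

Take $u=\sum_{|\alpha|\le q}x_\alpha u_\alpha$, and put $x_\alpha=0$ at greater depths. As quadratic forms in $x$, in probability,

$$\|u\|^2\to\sum_\alpha x_\alpha^2,\qquad\|G_0^Tu\|^2\to\sum_{|\alpha|=0}x_\alpha^2,\qquad\|(P'-P)u\|^2\to\sum_{|\alpha|=q}x_\alpha^2.$$

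By (14) we also have $u^TW_au\to\sum_\alpha(\sqrt{\rho_a}\,x_\alpha+x_{a\alpha})^2$. Thus the limit of $\sigma\|u\|^2+\sum_a\ell_au^TW_au$ is

$$Q(x)=\sum_\alpha\Big[\sigma x_\alpha^2+\sum_a\ell_a(\sqrt{\rho_a}\,x_\alpha+x_{a\alpha})^2\Big].$$

**Step 2: Cutting the forest at depth $q$.** Suppose that $x$ vanishes at depth $q$. We claim that, for $1\le s\le q$, a node $\alpha$ of depth $q-s$ and its descendants contribute at least $\tilde\tau_sx_\alpha^2$ to $Q$. For $s=1$ the contribution is exactly $\tilde\tau_1x_\alpha^2$. The induction step is the identity

$$\sigma x_\alpha^2+\sum_a\min_y\left\{\ell_a(\sqrt{\rho_a}\,x_\alpha+y)^2+\tilde\tau_sy^2\right\}=\tilde\tau_{s+1}x_\alpha^2.$$

So $Q(x)\ge\tilde\tau_q\sum_{|\alpha|=0}x_\alpha^2$ on this subspace. Also $Q$ is positive definite, because $Q(x)=0$ forces $x_\alpha=-x_{1\alpha}/\sqrt{\rho_1}$ at every node.

Since $\tau<\tilde\tau_q$, the form $Q(x)-\tau\sum_{|\alpha|=0}x_\alpha^2$ is positive definite on the subspace. By the Schur complement criterion, adding $M\sum_{|\alpha|=q}x_\alpha^2$ makes it positive definite everywhere, for some constant $M$. Define

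$$A_1=P'W_1P'+M(P'-P),\qquad A_a=P'W_aP'\quad(a\ge2).$$

By Step 1, with probability tending to one,

$$\sigma P'+\sum_a\ell_aA_a\succeq\tau G_0G_0^T. \tag{15}$$

**Step 3: Prescribing traces.** We now show that the complement of $K'$ has room to restore the traces exactly. Let $\omega$ range over words of length $1,\dots,2q+1$, with one word from each class under rotation and reversal. For matrices $Z_a$ of size $(k-\nu)\times(d_a-\nu)$, put

$$f_\omega(Z)=\mathrm{Tr}(Z_{a_1}Z_{a_1}^T\cdots Z_{a_j}Z_{a_j}^T),\qquad\omega=a_1\dots a_j.$$

Let $f=(f_\omega)$, and let $y^*$ be the limit of $f(Z)/k$ when the entries of $Z$ are i.i.d. $\mathcal N(0,1/k)$.

*Claim. There is $\eta>0$ such that, for all large $k$, the equation $f(Z)/k=y$ has a solution depending continuously on $y$ for $\|y-y^*\|\le\eta$.*

For Gaussian $Z$, consider the matrix $\Gamma_k$ with entries $k^{-1}\langle\nabla f_\omega,\nabla f_{\omega'}\rangle$. Each entry is a fixed linear combination of normalised traces of words. So $\Gamma_k$ converges, in probability and in mean, to some $\Gamma$. We show that $\Gamma$ is positive definite.

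Let $\theta\ne0$ and $g=\sum_\omega\theta_\omega f_\omega$. The Gaussian Poincaré inequality gives $\theta^T(\mathrm E\Gamma_k)\theta\ge\mathrm{Var}\,g$. Choose a longest word $\omega=a_1\dots a_j$ with $\theta_\omega\ne0$. By the Hermite expansion, $\mathrm{Var}\,g$ is at least $k^{-2j}$ times the sum of the squared coefficients of its monomials of degree $2j$. Consider the monomials

$$\prod_{l=1}^j(Z_{a_l})_{i_l,c_l}(Z_{a_l})_{i_{l+1},c_l},\qquad i_{j+1}=i_1,$$

that use $j$ distinct rows and $j$ distinct columns of $Z$. There are at least $ck^{2j}$ of them, for a constant $c>0$. Each determines $\omega$ up to rotation and reversal, so its coefficient in $g$ is a positive integer multiple of $\theta_\omega$. Hence $\theta^T\Gamma\theta\ge c\theta_\omega^2>0$.

For each large $k$, fix a realisation $Z$ of bounded norm, in such a way that $f(Z)/k\to y^*$ and $\Gamma_k\to\Gamma$. The maps

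$$\theta\mapsto k^{-1}f\Big(Z+\sum_\omega\theta_\omega\nabla f_\omega(Z)\Big)$$

have Jacobian $\Gamma_k$ at zero. Their second derivatives on the unit ball are bounded uniformly in $k$, because the gradients have bounded operator norm. The inverse function theorem gives a continuous inverse on a ball of fixed radius around $f(Z)/k$. This proves the claim.

**Step 4: Assembling the matrix.** Write $W_\omega$ and $A_\omega$ for the products along $\omega$. The $A_a$ have bounded rank and, with probability tending to one, bounded norm. So the vector with entries $y_\omega=k^{-1}(\mathrm{Tr}W_\omega-\mathrm{Tr}A_\omega)$ tends to $y^*$ in probability.

Suppose that $\dim K'=\nu$, that (15) holds, and that $\|y-y^*\|\le\eta$. Take $Z$ from the claim and identify $\mathbb R^{k-\nu}$ with the orthogonal complement of $K'$. The matrix

$$W_a'=A_a+Z_aZ_a^T$$

is positive semidefinite of rank at most $d_a$. We can thus write $W_a'=G_a'G_a'^T$ with $G_a'$ of size $k\times d_a$. Set $G'=[G_0,G_1',\dots,G_m']$, which satisfies (12) by (15). If any of the three conditions fails, set $G'=G$.

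In both cases the following quantities have the same values for $G'$ as for $G$:

$$\mathrm{Tr}(W_{a_1}\cdots W_{a_j})\quad(j\le2q+1),\qquad G_0^TW_{a_1}\cdots W_{a_j}G_0\quad(0\le j\le2q). \tag{16}$$

For the traces this follows from the choice of $Z$, since the two summands of $W_a'$ act on orthogonal subspaces. For the others, note that $W_a'u=W_au$ for $u\in K$. So words of length at most $q$ applied to $G_0$ are unchanged, and each entry in (16) is an inner product of two such vectors.

Finally, let $O,O_1,\dots,O_m$ be independent Haar orthogonal matrices, and put $R_0=OG_0$ and $R_a=OG_a'O_a$. This preserves (12). By (16), $\|R\|_F=\|G\|_F$, so all moments of $R$ exist.

Let $p$ be a polynomial of degree at most $4q+3$, and let $\bar p$ be its average over these rotations. The first fundamental theorem for the orthogonal group [19] states that invariant tensors are spanned by complete pairings of indices. Pair the row indices, and pair the column indices within each block $a\ge1$. This expresses $\bar p$ as a polynomial in closed and open chains of degree at most $4q+2$, which are the quantities (16). Therefore

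$$\mathrm Ep(R)=\mathrm E\bar p(G')=\mathrm E\bar p(G)=\mathrm Ep(G).\qquad■$$

### 3.2 Proof of Lemma 3

We may take $\Sigma$ diagonal. Let $J\ge\max(4d/\epsilon,3\sqrt k,t)$ be an even integer, and put $D=J^4$. Let $U$ repeat each coordinate $D$ times with weight $D^{-1/2}$. For a sign matrix $S$, each entry of $SU$ is a normalised sum over its own block of $D$ signs. It can be any multiple of $h=2/\sqrt{kD}$ of modulus at most $J^2/\sqrt k$.

**Step 1: Rounding while keeping a kernel vector.** Let $z=\Sigma e$ attain (2), so $\|z\|\le1$. Round its coordinates towards zero to multiples of $1/J$, obtaining $z'$. If $\|z'\|<\epsilon/4$, reset $z'=0$. In either case the objective in (2) is at least $B(R)-\epsilon$ at $z'$.

If $z'\ne0$, project the rows of $R$ onto the hyperplane orthogonal to $z'$. Since $Rz=0$, this moves $R$ by at most $4\sqrt d\,\|R\|_F/(\epsilon J)$ in Frobenius norm. Choose $i$ with $z_i'\ne0$. The hyperplane is spanned by the integer vectors $J(z_i'e_j-z_j'e_i)$, $j\ne i$, which have norm at most $J$. So each projected row can be rounded into $h\mathbb Z^d$, within the hyperplane, by a move of at most $hdJ/2$. If $z'=0$, round the entries directly.

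We obtain $\tilde R\in h\mathbb Z^{k\times d}$ with $\tilde Rz'=0$, and hence

$$B(\tilde R)\ge B(R)-\epsilon,\qquad\|\tilde R-R\|_F\le\frac{4d(1+\|R\|_F)}{\epsilon J}.$$

On the event $\|R\|_F>J$, which has probability at most $\Lambda/J$, reset $\tilde R=0$. All entries of $\tilde R$ now have modulus at most $3J\le J^2/\sqrt k$. Its moments of degree at most $t$ are within $O_t(d\Lambda/(\epsilon J))$ of those of $R$.

**Step 2: Choosing the signs.** Given $\tilde R$, draw $\tilde S$ uniformly among the sign matrices with $\tilde SU=\tilde R$. For a set $I$ of positions, let $\chi_I$ be the product of their signs.

Let $s_n$ be the $n$-th elementary symmetric polynomial in the signs of block $(i,j)$. It satisfies $(n+1)s_{n+1}=s_1s_n-(D-n+1)s_{n-1}$. Consequently $\binom Dn^{-1/2}s_n=K_n(\sqrt k\tilde R_{ij})$, where $K_n$ is a polynomial of degree $n$ whose coefficients are bounded in terms of $n$.

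Consider the sets $I$ having $n_{ij}$ positions in block $(i,j)$, where $1\le\sum n_{ij}\le t$. By exchangeability within blocks, the sum of $(\mathrm E\chi_I)^2$ over these sets is

$$\Big(\mathrm E\prod_{i,j}K_{n_{ij}}(\sqrt k\tilde R_{ij})\Big)^2.$$

This expectation would vanish for independent signs, whose normalised block sums have moments within $O_t(1/D)$ of the Gaussian ones. There are at most $(kd+1)^t$ patterns $(n_{ij})$, so Step 1 gives

$$\zeta:=\Big(\sum_{1\le|I|\le t}(\mathrm E\chi_I)^2\Big)^{1/2}=O_t\Big(\frac{(kd+1)^{t/2}k^{t/2}d\Lambda}{\epsilon J}\Big).$$

O'Donnell and Zhao [16] prove that any law on sign vectors is within total variation distance $e^t\zeta$ of a law under which any $t$ signs are independent and uniform. A choice of $J$ polynomial in $kd\Lambda/\epsilon$ makes $e^t\zeta+\Lambda/J\le\epsilon$. Coupling $\tilde S$ with a matrix $S$ drawn from that law completes the proof. ■

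## 4 Discussion

### 4.1 On the number of moments

For $\Sigma=I_d$ and $d=\rho k$, the recursion reads $1/\tau_{s+1}=(1+1/\tau_s)/\rho$. For unit $w$ this gives

$$b_q=\frac1{1+\rho^{-1}+\dots+\rho^{-q}}.$$

When $\rho\le1$, a Gaussian projection has no bias. Yet $t$ moments guarantee only about $\rho^{\lfloor t/4\rfloor}$ for small fixed $\rho$, and only $1/(\lfloor t/4\rfloor+1)$ for $\rho=1$. The square case is the one where moments fall furthest short of the fixed point value $b_\infty=\lim_q b_q$.

**Corollary 1** *If $\|\Sigma\|=\|w\|=1$, then $b_q-b_\infty\le1/(q+1)$, with equality for $\Sigma=I_k$. Hence, for fixed $t$, the supremum of $\mathrm EB(R)-b_\infty$ over all normalised problems and all $t$-Gaussian $R$ tends to $1/(\lfloor t/4\rfloor+1)$ as $k\to\infty$. The same holds for $t$-wise independent sign matrices.*

**Proof.** The function $(1+1/\tau)F(\tau)=k^{-1}\sum_j\lambda_j(1+\tau)/(\lambda_j+\tau)$ is nonincreasing, and its value at $\tau_s$ is at most $1+\tau_s$. Comparing with later iterates shows that this value is at most $1+\tau_\infty$, where $\tau_\infty=\lim_s\tau_s$.

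With $\theta=1/(1+\tau_\infty)$ we get $1/\tau_{s+1}\ge\theta(1+1/\tau_s)$, and so $1+1/\tau_q\ge1+\theta+\dots+\theta^q$. The difference $(\lambda:\tau_q)-(\lambda:\tau_\infty)$ is nondecreasing in $\lambda$. Therefore

$$b_q-b_\infty\le\frac1{1+\dots+\theta^q}-(1-\theta)=\frac{\theta^{q+1}}{1+\dots+\theta^q}\le\frac1{q+1}.$$

The remaining statements follow from Theorem 1. ■

A gap also persists under polynomial decay. Let $\lambda_j=j^{-a}$ with $a>1$, let $d\ge k$, and let $w$ be the unit top eigenvector. A Gaussian projection has expected bias $O(k^{-a})$ [11]. No fixed number of moments guarantees this rate.

To see this, note that $k^a\Sigma$ dominates the matrix with eigenvalues $\min(L,(k/j)^a)$. For the latter, suppose $h=\min(L,\tau_s)\ge1$. The first $\lfloor kh^{-1/a}\rfloor$ eigenvalues are at least $h$, so $\tau_{s+1}\ge h^{1-1/a}/4$ for large $k$. Thus its $b_q$ grows without bound with $L$. Theorem 1 with $\epsilon=1/L$, together with Lemma 1, gives $k^a\sup_R\mathrm EB(R)\to\infty$, where $R$ ranges over $t$-Gaussian matrices.

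### 4.2 Comparison with previous bounds, and a lower bound for any effective rank

The objection raised in [17] against (3) is strongest when the effective rank is much smaller than $k$. Even there, four moments allow at most a constant factor improvement when $w$ is a top eigenvector. This holds for every spectrum and every $k$.

**Theorem 2** *Let $k\ge1$, $\|\Sigma\|=1$ and $r=\mathrm{Tr}(\Sigma)$, and let $w$ be a unit top eigenvector. For $t\in\{4,5\}$,*

$$\frac{r+3}{r+2k+3}\ \le\ \sup_{R\ t\text{-Gaussian}}\mathrm EB(R)\ \le\ \frac{r+1}{r+k+1}.$$

*The two sides are within a factor of two, and are equal when $r=1$. The same bounds hold for the supremum over isometric copies and $t$-wise independent sign matrices.*

For comparison, the right side of (3) is $(r+1)/k$ here.

**Proof of Theorem 2.** For the upper bound we shrink, as in [18]. The choice $u=cRw$ gives expected error $(1-c)^2+c^2(r+1)/k$, or at most this for signs, where $\kappa=-2$. Minimising over $c$ gives the claim.

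For the lower bound we adapt CountSketch [4]. Take $\Sigma$ diagonal and $w=e_1$. Let $C$ have independent columns. Each is zero with probability $2/(k+2)$, and is otherwise uniform on the $2k$ vectors $\pm\sqrt{1+2/k}\,e_i$. Put $R=OC$ with $O$ an independent Haar orthogonal matrix.

The matrix $C^TC$ has mean $I$. Its entries on and above the diagonal are uncorrelated, with variance $2/k$ on the diagonal and $1/k$ off it. The same is true of $G^TG$. Averaging a polynomial of degree at most five over $O$ gives a polynomial of degree at most two in $C^TC$. Hence $R$ is 5-Gaussian.

If the first column of $C$ is zero, then $B(R)=1$. Otherwise, let $V$ be the sum of $\lambda_j$ over the columns $j>1$ that equal the first up to sign. Then

$$B(R)=\min_x\{(1-x)^2+Vx^2\}=\frac V{1+V}.$$

Given the first column, each $j>1$ contributes independently with probability $1/(k+2)$. So $V$ has conditional mean $\mu=(r-1)/(k+2)$ and second moment at most $\mu+\mu^2$. Cauchy-Schwarz gives $\mathrm E[V/(1+V)]\ge\mu/(2+\mu)$, and therefore

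$$\mathrm EB(R)\ge\frac2{k+2}+\frac k{k+2}\cdot\frac\mu{2+\mu}=\frac{r+3}{r+2k+3}.$$

Since $R$ is bounded, Lemma 3 transfers this to sign matrices with arbitrarily small loss. ■

## 5 Conclusions

For fixed $t$ and large $k$, we identified the best bias guarantee that $t$ Gaussian moments can give for compressive least squares, up to a vanishing multiple of $\|\Sigma\|\|w\|^2$. It is given by $\lfloor t/4\rfloor$ steps of one scalar iteration. Kabán's bound corresponds to the first step and the formula for independent entries to the limit. At this precision, any improvement on the first step needs moments of degree eight.

Our proof gives no explicit value of $k_0$. It also leaves open the worst case in relative terms when the effective rank is much smaller than $k$, outside the setting of Theorem 2, and whether sign matrices attain the lower bound without enlarging the dimension.
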